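\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Sp}{\mathbb{S}^n_+}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\h}{\widehat}
\newcommand{\wt}{\widetilde}
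\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ran}{Ran}

\begin{document}

\title{Sharp blow-up rates of the minimal time for exactly controllable linear stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider exactly controllable linear stochastic differential equations in $\R^n$ with constant coefficients and a one-dimensional Brownian motion. We ask how long it takes to reach a fixed target when the control energy may exceed its infimum over all horizons by at most $\e$. For ordinary differential equations this time is $O(\e^{-1})$. We prove that in the stochastic case it is $O(\e^{-2^{n-1}})$, for every initial state and every square integrable target measurable at some finite time. In each dimension we construct a system with $0$--$1$ matrices that attains this rate. We also find all $\beta>0$ such that the minimal time has exact order $\e^{-\beta}$ for some system of some dimension. For the zero target they are the positive rationals. For general targets they are the real numbers in $(0,1]$ together with the rationals greater than $1$.
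\end{abstract}

\noindent{\bf Keywords:} minimal time control, minimal norm control, stochastic differential equation, Riccati equation, blow-up rate

\medskip
\noindent{\bf AMS 2020 subject classification:} 49N10, 93B05, 93E20

\section{Introduction}\label{s1}

Fix a one-dimensional standard Brownian motion $W$ on a complete probability space $(\Omega,\cF,\mathbb P)$, and write $\F=\{\cF_t\}_{t\ge0}$ for its augmented filtration. The space $L^2_{\cF_t}(\Omega;\R^n)$ consists of the square integrable $\cF_t$-measurable vectors. The space $L^2_\F(0,T;\R^m)$ consists of the progressively measurable processes with $\|u\|^2=\E\int_0^T|u|^2\rd t<\infty$, and we call $\|u\|^2$ the energy of $u$. The cone of positive semidefinite $n\times n$ matrices is $\Sp$, and $e_1,e_2,\dots$ are the coordinate vectors. The letters $c,\cC$ stand for positive constants that may depend on the system, the initial state and the target. We write $f\asymp g$ if $cg\le f\le\cC g$, and $f\sim g$ if $f/g\to1$.

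We study the controlled stochastic differential equation (SDE)
\begin{equation}\label{sys}
\mathrm dx(t)=\big[Ax(t)+Bu(t)\big]\rd t+\big[Cx(t)+Du(t)\big]\rd W(t),\qquad t\ge0,
\end{equation}
with constant matrices $A,C\in\R^{n\times n}$ and $B,D\in\R^{n\times m}$. Its solution starting from $x_0\in\R^n$ is $x(\cdot;x_0,u)$. Our standing assumption is that of Y.~Wang \cite{Wang}:

\medskip
\noindent{\bf (A)} For every $T>0$ and $x_0\in\R^n$, the map $u\mapsto x(T;x_0,u)$ sends $L^2_\F(0,T;\R^m)$ onto $L^2_{\cF_T}(\Omega;\R^n)$.

\medskip
A \emph{target} is an element $\xi$ of $L^2_{\cF_{T_0}}(\Omega;\R^n)$ for some $T_0\in[0,\infty)$. With $\inf\emptyset=\infty$, the minimal norm and the minimal time are
\begin{align*}
N(T,x_0,\xi)&=\inf\big\{\|u\|\ \big|\ u\in L^2_\F(0,T;\R^m),\ x(T;x_0,u)=\xi\big\},\\
T(N,x_0,\xi)&=\inf\big\{T>0\ \big|\ x(T;x_0,u)=\xi\text{ for some $u$ with }\|u\|\le N\big\}.
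\end{align*}
The first infimum is taken over a closed affine set, so it is attained when it is finite. Hence $T(N,x_0,\xi)=\inf\{T>0\mid N(T,x_0,\xi)\le N\}$.

The equivalence of these two problems was studied for heat equations in \cite{WZ,QW}. For SDEs, exact controllability goes back to \cite{Peng}, and its relation to minimal norm controls is treated in \cite{WYYY}. The work closest to ours is \cite{Wang}. It shows under {\bf (A)} that $N^2(\cdot,x_0,\xi)$ is locally $\frac14$-H\"older continuous, and deduces that the two problems are equivalent when the minimal time is finite and exceeds the first time at which $\xi$ is measurable. For $\xi=0$ and $x_0\ne0$, it matches the norm bounds $N>\h N(x_0)$ with the horizons $T<T_{sup}$, where
\[
\h N(x_0)=\lim_{T\to\infty}N(T,x_0,0),\qquad T_{sup}=\inf\big\{T>0\mid N(T,x_0,0)=\h N(x_0)\big\}.
\]
It does not decide whether $T_{sup}$ can be finite, and it does not estimate the horizon that corresponds to a given norm bound. We show that $T_{sup}=\infty$ always, and we determine how large that horizon can be.

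\begin{definition}
The \emph{threshold norm} is $N_*(x_0,\xi)=\inf_{T>0}N(T,x_0,\xi)$. For $\e>0$, the \emph{minimal time with energy surplus $\e$} is
\[
\tau(\e,x_0,\xi)=T\Big(\sqrt{N_*^2(x_0,\xi)+\e},\,x_0,\xi\Big).
\]
A number $\beta>0$ is the \emph{blow-up exponent} of $(x_0,\xi)$ if $\tau(\e,x_0,\xi)\asymp\e^{-\beta}$ as $\e\downarrow0$.
\end{definition}

The minimal time is finite for $N>N_*$ and infinite for $N<N_*$, and $N_*(x_0,0)=\h N(x_0)$. For a controllable ordinary differential equation (ODE) one has $\tau=O(\e^{-1})$ in every dimension; see Remark \ref{r-ode}. Under {\bf (A)}, we obtain the following picture for SDEs.

\medskip
{\bf (a)} \emph{The worst exponent in dimension $n$ is exactly $2^{n-1}$.} For every initial state and every target, $\tau=O(\e^{-2^{n-1}})$ (Theorem \ref{t-general}). The rate is attained by
\begin{equation}\label{chain}
\mathrm dx_k=v_k\rd t+(x_{k+1}+z_k)\rd W,\qquad k=1,\dots,n,\qquad x_{n+1}\equiv0,
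\end{equation}
with control $u=(v,z)\in\R^{2n}$. This system satisfies {\bf (A)}, and $T(N,e_n,0)\sim N^{-2^n}$ as $N\downarrow0$. The effect is already visible for a moderate norm bound, since $3^{2^{n-1}}\le T(\frac12,e_n,0)<\infty$ (Theorem \ref{t-chain}).

\medskip
{\bf (b)} \emph{For the zero target, the exponents are exactly the positive rationals.} If $x_0\ne0$, then either $\tau\asymp\ln(1/\e)$ or there is a rational blow-up exponent (Theorem \ref{t-zero}). Every positive rational occurs in some dimension (Theorem \ref{t-rational}).

\medskip
{\bf (c)} \emph{For general targets, the exponents form the set $(0,1]\cup\big(\mathbb Q\cap(1,\infty)\big)$.} Either $\tau=O(\e^{-1})$, or $\tau$ has the same order as for the zero target (Theorem \ref{t-general}). Every real $\beta\in(0,1)$ occurs in dimension $4$, with $x_0=0$ and a deterministic target (Theorem \ref{t-real}).

\medskip
These results concern long horizons. For deterministic systems, the limit of the minimal energy and the convergence of the Riccati equation are studied in \cite{CW,PZ,BC}. For SDEs, the Riccati description of null controllability is due to \cite{ST}, and the asymptotic behaviour of stochastic Riccati equations is studied in \cite{ACMZ}. A long-horizon limit for a discrete-time problem with additive noise appears in \cite{SK}. We know of no earlier rate for the minimal energy of \eqref{sys} when the limiting closed-loop system is not mean-square stable, which is the case that produces power laws. For short horizons, the sharp cost for ODEs is in \cite{Seidman}, and a polynomial bound for SDEs was recently proved in \cite{LW}.

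Several ideas in the proofs come from other work. We compare the horizon $T$ with an algebraic Riccati equation shifted by $1/T$. Such equations are used in deterministic low gain design \cite{ZDL}, and L\"u and Wang \cite{LW} use semialgebraic dependence on a large shift. Our upper bound loses one square root at each step of a chain of subspaces, in the manner of Sturm's error bounds for linear matrix inequalities \cite{Sturm}. The repeated square roots behind \eqref{chain} are analogous to those in the survival probabilities of decomposable critical branching processes \cite{FN}.

Section \ref{s2} reduces the problem to systems with $\h N=0$. Sections \ref{s3} and \ref{s4} prove the upper bounds and the restrictions on exponents, for the zero target and for general targets respectively. Section \ref{s5} contains the examples.

\section{The minimal norm function and its normalization}\label{s2}

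Assume {\bf (A)}. For $X\in\Sp$ and $K\in\R^{m\times n}$, put
\begin{gather*}
\cL_K(X)=(A+BK)^\top X+X(A+BK)+(C+DK)^\top X(C+DK),\qquad \cL=\cL_0,\\
\Gamma(X)=B^\top X+D^\top XC,\qquad R(X)=I+D^\top XD,\qquad K(X)=-R(X)^{-1}\Gamma(X),\\
\cR(X)=\cL(X)-\Gamma(X)^\top R(X)^{-1}\Gamma(X).
\end{gather*}
Completing the square gives
\begin{equation}\label{square}
\cR(X)\le K^\top K+\cL_K(X),\qquad\text{with equality for }K=K(X).
\end{equation}
Let $Z\in C^1([T-s,T];\Sp)$ and $x=x(\cdot;x_0,u)$. By It\^o's formula,
\begin{equation}\label{ito}
\begin{aligned}
&\E\int_0^s|u|^2\rd t+\E\lan Z(T-s)x(s),x(s)\ran\\
&\quad=\lan Z(T)x_0,x_0\ran+\E\int_0^s\Big[\big\lan(\cR(Z)-\dot Z)x,x\big\ran+\big|R(Z)^{1/2}(u-K(Z)x)\big|^2\Big]\rd t,
\end{aligned}
\end{equation}
where $Z$ and $\dot Z$ under the integral are evaluated at $T-t$.

We use three classical facts.
\begin{itemize}
\item[(F1)] For $G\in\Sp$, the equation $\dot X=\cR(X)$, $X(0)=G$, has a unique solution $X:[0,\infty)\to\Sp$; see \cite[Chapter 6]{YZ}.
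\item[(F2)] Let $\mathcal M$ be a linear map on symmetric matrices such that $e^{t\mathcal M}$ preserves positive semidefiniteness for $t\ge0$. Then its spectral abscissa is an eigenvalue with a positive semidefinite eigenvector; see \cite{SV}.
\item[(F3)] A set defined by a first order formula built from polynomial inequalities over $\R$ is semialgebraic. A bounded semialgebraic function of $\lambda\in(0,1)$ is, for small $\lambda$, a convergent power series in $\lambda^{1/d}$ for some positive integer $d$. These are the Tarski--Seidenberg and Puiseux theorems; see \cite{BCR}.
\end{itemize}

For $x,y\in\R^n$, the minimal norm control from $x$ to $y$ depends linearly on $(x,y)$. We can therefore write
\[
V_T(x,y):=N^2(T,x,y)=\lan P_Tx,x\ran+2\lan S_Tx,y\ran+\lan Q_Ty,y\ran,\qquad P_T,Q_T\in\Sp.
\]

\begin{lemma}\label{l-dpp}
Let $s\ge0$, $t>0$ and $\xi\in L^2_{\cF_s}(\Omega;\R^n)$. Then
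\begin{equation}\label{dpp}
N^2(s+t,x_0,\xi)=\min_{u\in L^2_\F(0,s;\R^m)}\Big\{\|u\|^2+\E V_t\big(x(s;x_0,u),\xi\big)\Big\}.
\end{equation}
The minimum is attained by the restriction of the minimal norm control for the horizon $s+t$.
\end{lemma}

\begin{proof}
Let $\F'$ be the filtration of $W(s+\cdot)-W(s)$, which is independent of $\cF_s$. Then $L^2_\F(s,s+t;\R^m)$ is isometric to $L^2\big(\Omega,\cF_s;L^2_{\F'}(0,t;\R^m)\big)$, and similarly for terminal states. Under these identifications the map $(x(s),u)\mapsto x(s+t)$ acts fibrewise as the terminal map for the horizon $t$. This is clear for $\cF_s$-simple data and extends by continuity. So the least energy needed on $(s,s+t)$ to pass from $x(s)$ to $\xi$ is $\E V_t(x(s),\xi)$, and it is attained by the fibrewise minimal norm control. Both assertions follow.
\end{proof}

\begin{lemma}\label{l-P}
The map $T\mapsto P_T$ is nonincreasing and real analytic on $(0,\infty)$. It satisfies $\dot P_T=\cR(P_T)$ and
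\begin{equation}\label{Plow}
P_T\ge \|B\|^{-2}\,T^{-1}e^{-2\|A\|T}I.
\end{equation}
The limit $\h P=\lim_{T\to\infty}P_T$ satisfies $\cR(\h P)=0$. Moreover, $\h P\ge X$ for every $X\in\Sp$ with $\cR(X)\ge0$.
\end{lemma}

\begin{proof}
A null control can be extended by zero, so $P_T$ is nonincreasing. If $x(T;x_0,u)=0$, then taking expectations gives $x_0=-\int_0^Te^{-At}B\,\E u(t)\rd t$, and \eqref{Plow} follows.

Let $X(\cdot)$ be the solution in (F1) with $G=P_t$. By \eqref{ito} and \eqref{dpp}, $P_{s+t}=X(s)$. Thus $P_T$ solves the analytic ODE $\dot P_T=\cR(P_T)$. Since $P_T$ converges and $\dot P_T\to\cR(\h P)$, we have $\cR(\h P)=0$. Finally, if $\cR(X)\ge0$, then \eqref{ito} with $Z\equiv X$ gives $P_T\ge X$ for all $T$.
\end{proof}

We call a system \emph{normalized} if it satisfies {\bf (A)} and $\h P=0$. The \emph{normalization} of \eqref{sys} is the system with coefficients
\[
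\big(A+BK(\h P),\ \ BR(\h P)^{-1/2},\ \ C+DK(\h P),\ \ DR(\h P)^{-1/2}\big).
\]
We also introduce the excess energy for the zero target,
\[
\cE(T,x_0)=N^2(T,x_0,0)-\h N^2(x_0)=\lan(P_T-\h P)x_0,x_0\ran .
\]

\begin{proposition}\label{p-norm}
Under {\bf (A)}, the normalization of \eqref{sys} is normalized, and its minimal norm function $\wt N$ satisfies
\begin{equation}\label{shift}
N^2(T,x_0,\xi)=\lan\h Px_0,x_0\ran-\E\lan\h P\xi,\xi\ran+\wt N^2(T,x_0,\xi).
\end{equation}
In particular, the two systems have the same $\tau$ and the same $\cE$. For $x_0\neq0$, the function $\cE(\cdot,x_0)$ is positive and strictly decreasing on $(0,\infty)$. Hence $T_{sup}=\infty$.
\end{proposition}

\begin{proof}
For fixed $x_0$, the substitution $\wt u=R(\h P)^{1/2}(u-K(\h P)x)$ is a bijection between the controls of the two systems that preserves the state. So {\bf (A)} is preserved, and \eqref{ito} with $Z\equiv\h P$ gives \eqref{shift}. Taking $\xi=0$, we get $\wt N^2(T,x_0,0)=\cE(T,x_0)\to0$.

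For $x_0\neq0$ this function is positive, by \eqref{Plow} for the new system. It is also analytic, nonincreasing and nonconstant, and therefore strictly decreasing.
\end{proof}

\begin{lemma}\label{l-growth}
Let \eqref{sys} be normalized. For each $\delta>0$ there are constants, independent of $t\ge0$, $x_0$ and $u$, such that
\begin{equation}\label{growth}
\E|x(t;x_0,0)|^2\le\cC_\delta e^{\delta t}|x_0|^2,\qquad |\E x(t;x_0,u)|\le\cC(1+t)^n\big(|x_0|+\|u\|\big).
\end{equation}
\end{lemma}

\begin{proof}
For $x=x(\cdot;x_0,0)$ and symmetric $G$, we have $\E\lan Gx(t),x(t)\ran=\lan e^{t\cL}(G)x_0,x_0\ran$. Let $\mu$ be the spectral abscissa of $\cL$. By (F2), $\cL(G)=\mu G$ for some $G\in\Sp\setminus\{0\}$.

If $Gy=0$, then $\lan GCy,Cy\ran=\lan\cL(G)y,y\ran=0$, and so $\Gamma(G)y=0$. Hence $\Gamma(G)^\top\Gamma(G)\le\cC G$, and $\cR(\eta G)\ge(\eta\mu-\cC\eta^2)G$ for $\eta>0$. If $\mu$ were positive, Lemma \ref{l-P} would give $0=\h P\ge\eta G$ for small $\eta$. So $\mu\le0$, which proves the first estimate.

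Since $\E x(t;x_0,0)=e^{At}x_0$, no eigenvalue of $A$ has positive real part. Thus $\|e^{At}\|\le\cC(1+t)^{n-1}$, and variation of constants gives the second estimate.
\end{proof}

\section{Blow-up of the minimal time with zero target}\label{s3}

Until Theorem \ref{t-zero}, we suppose that \eqref{sys} is normalized. For $\lambda>0$, the \emph{$\lambda$-system} is obtained by replacing $A$ with $A+\frac\lambda2I$. Its state--control pairs are $e^{\lambda t/2}(x(t),u(t))$, where $(x,u)$ is a pair for \eqref{sys}, so it satisfies {\bf (A)}. Let $X_\lambda$ be its matrix $\h P$. Then
\begin{equation}\label{Xdef}
\lan X_\lambda x_0,x_0\ran=\inf\Big\{\E\int_0^Te^{\lambda t}|u|^2\rd t\ \Big|\ T>0,\ x(T;x_0,u)=0\Big\}.
\end{equation}
By Lemma \ref{l-P}, $X_\lambda$ is the greatest solution in $\Sp$ of
\begin{equation}\label{are}
\cR(X)+\lambda X=0.
\end{equation}
By \eqref{Xdef}, $X_\lambda$ is nondecreasing in $\lambda$ and
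\begin{equation}\label{XP}
X_{1/T}\le e\,P_T.
\end{equation}
In particular, $X_\lambda\to0$ as $\lambda\downarrow0$. We first bound the rate of this convergence, and then show that \eqref{XP} can be reversed up to an exponentially small error.

A subspace is called \emph{invariant} if both $A$ and $C$ map it into itself. The next lemma is a Hautus-type consequence of null controllability; see \cite{Sun} for criteria of this kind.

\begin{lemma}\label{l-hautus}
Let $E$ be invariant, and let $A_E,C_E$ be the restrictions of $A,C$ to $E$. There is $\cC$ such that every linear map $Y:E\to\R^n$ satisfies
\[
\|Y\|\le\cC\big(\|A^\top Y+YA_E+C^\top YC_E\|+\|B^\top Y+D^\top YC_E\|\big).
\]
\end{lemma}

\begin{proof}
The space of such maps has finite dimension, so it suffices to show that $Y=0$ when the right-hand side vanishes. Let $w_0\in E$. The process $w=x(\cdot;w_0,0)$ stays in $E$. By It\^o's formula, $\E\lan x(t;x_0,u),Yw(t)\ran$ is constant in $t$ for all $x_0$ and $u$. Choosing a null control gives $\lan x_0,Yw_0\ran=0$.
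\end{proof}

\begin{proposition}\label{p-rate}
For a normalized system, $\|X_\lambda\|\le\cC\lambda^{2^{1-n}}$ for all small $\lambda>0$.
\end{proposition}

\begin{proof}
{\bf (1)} \emph{A chain of invariant subspaces.} Put $E_0=\{0\}$. Suppose that an invariant subspace $E_{j-1}\ne\R^n$ has been chosen. Let $\pi$ be the orthogonal projection onto $E_{j-1}^\perp$, and let $\bar A,\bar C$ be the restrictions of $\pi A,\pi C$ to $E_{j-1}^\perp$. The process $\pi x(\cdot;x_0,0)$ solves the linear SDE with coefficients $\bar A,\bar C$. Its second moments therefore evolve under the map
\[
M\mapsto\bar AM+M\bar A^\top+\bar CM\bar C^\top.
\]
By (F2) and Lemma \ref{l-growth}, this map has an eigenvector $M_j\ge0$, $M_j\neq0$, with eigenvalue $\mu_j\le0$.

Let $y\in\ker M_j$. The quadratic form of the eigenvalue equation at $y$ gives $M_j\bar C^\top y=0$. Applying the equation to $y$ then gives $M_j\bar A^\top y=0$. So $\Ran M_j$ is invariant under $\bar A$ and $\bar C$, and $E_j=E_{j-1}\oplus\Ran M_j$ is invariant. The construction ends with $E_\ell=\R^n$ for some $\ell\le n$.

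Let $\Pi_j$ be the orthogonal projection onto $E_j$, and extend $M_j$ by zero on $E_{j-1}$. Then
\begin{equation}\label{Delta}
AM_j+M_jA^\top+CM_jC^\top=\mu_jM_j+\Delta_j,\qquad (I-\Pi_{j-1})\Delta_j(I-\Pi_{j-1})=0.
\end{equation}

{\bf (2)} \emph{A recursion along the chain.} Write $X=X_\lambda$, $\Gamma=\Gamma(X)$, $R=R(X)$ and $y_j=\|X\Pi_j\|$. For small $\lambda$ we have $\|X\|\le1$ and $I\le R\le2I$. Equation \eqref{are} reads
\begin{equation}\label{are2}
\cL(X)+\lambda X=\Gamma^\top R^{-1}\Gamma.
\end{equation}
Multiply by $M_j$ and take the trace. By \eqref{Delta} and $\mu_j\le0$,
\[
\tfrac12\tr(\Gamma M_j\Gamma^\top)\le(\lambda+\mu_j)\tr(XM_j)+\tr(X\Delta_j)\le\cC(\lambda y_j+y_{j-1}).
\]
The invariance of $E_{j-1}$ gives $\|\Gamma\Pi_{j-1}\|\le\cC y_{j-1}$. Since $M_j\ge c(\Pi_j-\Pi_{j-1})$ and $y_{j-1}\le1$, we obtain
\begin{equation}\label{Gam}
\|\Gamma\Pi_j\|^2\le\cC(\lambda y_j+y_{j-1}).
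\end{equation}

Now apply Lemma \ref{l-hautus} to $Y=X|_{E_j}$. The two maps on its right-hand side are $\cL(X)|_{E_j}$ and $\Gamma|_{E_j}$. By \eqref{are2}, this gives $y_j\le\cC(\|\Gamma\Pi_j\|+\lambda y_j)$, and the last term can be absorbed for small $\lambda$. Together with \eqref{Gam}, we get $y_j^2\le\cC(\lambda y_j+y_{j-1})$. Therefore
\[
y_j\le\cC\big(\lambda+\sqrt{y_{j-1}}\,\big),\qquad y_0=0.
\]
By induction, $y_j\le\cC\lambda^{2^{1-j}}$ for $1\le j\le\ell$. Take $j=\ell$.
\end{proof}

\begin{lemma}\label{l-puiseux}
There are a positive integer $d$ and numbers $\kappa,\lambda_0>0$ such that, on $(0,\lambda_0]$, the matrix $X_\lambda$ is a convergent power series in $\lambda^{1/d}$ and
\begin{equation}\label{markov}
\lambda\,\frac{\mathrm d}{\mathrm d\lambda}X_\lambda\le\kappa X_\lambda .
\end{equation}
Consequently,
\begin{equation}\label{doubling}
X_\lambda\le X_{\lambda'}\le(\lambda'/\lambda)^\kappa X_\lambda,\qquad 0<\lambda\le\lambda'\le\lambda_0.
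\end{equation}
\end{lemma}

\begin{proof}
Being the greatest solution of \eqref{are} in $\Sp$ is a first order condition on $(\lambda,X)$. So the expansion follows from (F3).

Let $\mathcal G$ be the span of the entries of $s\mapsto X_{s^d}$. This is a finite-dimensional space of functions analytic near $0$, and we may assume $\mathcal G\neq\{0\}$. By elimination it has a basis $g_i(s)=s^{k_i}(1+O(s))$ with distinct $k_i$. As $s\downarrow0$, the functions $\theta\mapsto s^{-k_i}g_i(s\theta)$ converge in $C^1([0,1])$ to the linearly independent monomials $\theta^{k_i}$. Hence, for all small $s$ and uniformly in $g=\sum_ia_ig_i\in\mathcal G$,
\[
|sg'(s)|\le\cC\sum_i|a_i|s^{k_i}\le\cC\max_{[0,s]}|g|.
\]
For $g(s)=\lan X_{s^d}x,x\ran$, which is nonnegative and nondecreasing, the maximum equals $g(s)$. This proves \eqref{markov}, and \eqref{doubling} follows by integration.
\end{proof}

\begin{proposition}\label{p-compare}
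For a normalized system there is $\omega>0$ such that, for all large $T$,
\[
e^{-1}X_{1/T}\le P_T\le\cC\big(X_{1/T}+e^{-\omega T}I\big).
\]
\end{proposition}

\begin{proof}
The first inequality is \eqref{XP}. By \eqref{doubling}, the space $F=\ker X_\lambda$ does not depend on $\lambda\in(0,\lambda_0]$, and
\begin{equation}\label{Xlow}
X_\lambda\ge c\lambda^\kappa\Pi,
\end{equation}
where $\Pi$ is the orthogonal projection onto $F^\perp$.

\medskip
{\bf (1)} \emph{The free motion on $F$ is exponentially stable.} Let $X=X_{\lambda_0}$, $K=K(X)$ and $y\in F$. By \eqref{square} and \eqref{are},
\[
0=\lan\cR(X)y,y\ran=|Ky|^2+\lan X(C+DK)y,(C+DK)y\ran.
\]
So $Ky=0$ and $XCy=0$. Applying \eqref{are} to $y$ now gives $XAy=0$. Thus $F$ is invariant and $K$ vanishes on $F$.

It follows that $e^{\lambda_0t/2}x(t;y,0)$ is a free motion of the normalization of the $\lambda_0$-system. Lemma \ref{l-growth} for that system gives $\E|x(t;y,0)|^2\le\cC e^{-\lambda_0t/2}|y|^2$.

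Define a positive definite matrix $H$, block diagonal with respect to $F\oplus F^\perp$, by $\lan Hy,y\ran=\int_0^\infty\E|x(t;y,0)|^2\rd t$ on $F$ and $H=I$ on $F^\perp$. Then $\lan\cL(H)y,y\ran=-|y|^2$ for $y\in F$, and hence $\cL(H)\le-\frac12I+\cC\Pi$. Since $K(X_\lambda)\to0$, there is $\omega>0$ such that
\begin{equation}\label{H}
\cL_{K(X_\lambda)}(H)+\omega H\le\cC\Pi\qquad\text{for all small }\lambda.
\end{equation}

{\bf (2)} \emph{A supersolution.} For $\theta\ge1$ and large $t$, put
\[
\lambda=\frac{\kappa+1}{t},\qquad K=K(X_\lambda),\qquad Z(t)=\theta\big(X_\lambda+e^{-\omega t}H\big).
\]
By \eqref{square}, \eqref{are} and $\theta\ge1$,
\[
\cR(Z)\le K^\top K+\cL_K(Z)\le\theta\big(-\lambda X_\lambda+e^{-\omega t}\cL_K(H)\big).
\]
By \eqref{markov}, $\dot Z\ge-\theta\big(\kappa t^{-1}X_\lambda+\omega e^{-\omega t}H\big)$. Using \eqref{H} and \eqref{Xlow}, we find
\[
\dot Z-\cR(Z)\ge\theta\big(t^{-1}X_\lambda-\cC e^{-\omega t}\Pi\big)\ge0\qquad\text{for }t\ge t_0,
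\]
where $t_0$ does not depend on $\theta$.

Choose $\theta$ so that $Z(t_0)\ge P_{t_0}$. For $T>t_0$, use the feedback $u=K(Z(T-t))x$ on $(0,T-t_0)$. Then \eqref{ito} and \eqref{dpp} give $P_T\le Z(T)$. Finally, $X_{(\kappa+1)/T}\le\cC X_{1/T}$ by \eqref{doubling}.
\end{proof}

\begin{theorem}\label{t-zero}
Let {\bf (A)} hold and $x_0\ne0$. As $T\to\infty$ and $\e\downarrow0$, exactly one of the following holds.
\begin{enumerate}
\item[\rm(i)] $e^{-\cC T}\le\cE(T,x_0)\le e^{-cT}$ and $\tau(\e,x_0,0)\asymp\ln(1/\e)$.
\item[\rm(ii)] There is a rational $\alpha\ge2^{1-n}$ such that $\cE(T,x_0)\asymp T^{-\alpha}$ and $\tau(\e,x_0,0)\asymp\e^{-1/\alpha}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition \ref{p-norm} we may assume that the system is normalized. Then $\cE(T,x_0)=\lan P_Tx_0,x_0\ran$, and $\tau(\e,x_0,0)=\inf\{T>0\mid\cE(T,x_0)\le\e\}$.

If $\lan X_\lambda x_0,x_0\ran$ vanishes for all small $\lambda$, then (i) follows from Proposition \ref{p-compare} and \eqref{Plow}. Otherwise, Lemma \ref{l-puiseux} gives $\lan X_\lambda x_0,x_0\ran\sim c\lambda^\alpha$ with $\alpha$ rational. We have $\alpha\ge2^{1-n}$ by Proposition \ref{p-rate}, and (ii) follows from Proposition \ref{p-compare}.
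\end{proof}

\begin{remark}\rm
(1) The proof uses {\bf (A)} only with $\xi=0$. So Theorem \ref{t-zero} holds for every system \eqref{sys} that is null controllable at all positive times. By \cite[Theorem 3]{LW}, these are the approximately controllable systems.

(2) The proof gives $\alpha\ge2^{1-\ell}$, where $\ell$ is the length of the chain in Proposition \ref{p-rate}. In particular, $\alpha\ge1$ if the normalization has no invariant subspace other than $\{0\}$ and $\R^n$.
\end{remark}

\section{Blow-up of the minimal time with a general target}\label{s4}

For $\xi\ne0$, the minimal norm need not be monotone in $T$; see \cite[Section 3]{Wang}. We show that the target nevertheless cannot change a rate that is slower than $1/T$. The main step is an estimate of the cross term $S_T$.

\begin{lemma}\label{l-S}
Let \eqref{sys} be normalized and let $\nu>0$. For all large $T$ and all $x\in\R^n$,
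\begin{equation}\label{S}
|S_Tx|^2\le\cC_\nu\,T^{-1}\big(\lan P_Tx,x\ran+T^{-\nu}|x|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
{\bf (1)} Let $u^*$ be the minimal norm control from $x$ to $0$ in time $T$, and let $x^*$ be its state. By Lemma \ref{l-dpp}, for $0<t\le T$,
\begin{equation}\label{along}
\lan P_Tx,x\ran=\E\int_0^{T-t}|u^*|^2\rd s+\E\lan P_tx^*(T-t),x^*(T-t)\ran .
\end{equation}
Insert $u^*$ in \eqref{dpp} with the target $\delta y$, where $y\in\R^n$ and $\delta\in\R$. By \eqref{along}, this gives $2\delta\lan S_Tx,y\ran\le2\delta\lan S_t\E x^*(T-t),y\ran+O(\delta^2)$. Since $\delta$ can have either sign,
\begin{equation}\label{transport}
S_Tx=S_t\,\E x^*(T-t).
\end{equation}

For $T\ge1$, use $u^*|_{(0,T-1)}$ in \eqref{dpp} for the horizon $T+1$ and the target $0$. Comparison with \eqref{along} for $t=1$ gives
\[
\lan(P_T-P_{T+1})x,x\ran\ge\E\lan(P_1-P_2)x^*(T-1),x^*(T-1)\ran.
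\]
The matrix $P_1-P_2$ is positive definite by Proposition \ref{p-norm}. So \eqref{transport} with $t=1$ yields
\begin{equation}\label{Sdiff}
S_T^\top S_T\le\cC(P_T-P_{T+1}),\qquad T\ge1.
\end{equation}

{\bf (2)} Let $T$ be large and put $G=P_T+T^{-\nu-2n}I$. By Proposition \ref{p-compare} and \eqref{doubling}, $P_{T/2}\le\cC G$. Summing over the integers $k\in[T/2,T]$, we get
\[
\sum_k\tr\big(G^{-1}(P_k-P_{k+1})\big)\le\tr(G^{-1}P_{T/2})\le\cC.
\]
There are at least $T/3$ terms, and each $P_k-P_{k+1}$ is positive semidefinite. Hence one of these integers satisfies
\[
P_k-P_{k+1}\le\cC T^{-1}G\le\cC T^{-1}\big(P_k+T^{-\nu-2n}I\big).
\]
Put $\bar x=\E x^*(T-k)$. By \eqref{transport} and \eqref{Sdiff},
\[
|S_Tx|^2=|S_k\bar x|^2\le\cC T^{-1}\big(\lan P_k\bar x,\bar x\ran+T^{-\nu-2n}|\bar x|^2\big).
\]
Jensen's inequality and \eqref{along} give $\lan P_k\bar x,\bar x\ran\le\lan P_Tx,x\ran$. Since $\|u^*\|^2\le\lan P_1x,x\ran$, estimate \eqref{growth} gives $|\bar x|\le\cC T^n|x|$. This proves \eqref{S}.
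\end{proof}

\begin{lemma}\label{l-Q}
For a normalized system, $Q_T$ has a limit $\h Q$, and $0\le Q_T-\h Q\le\cC T^{-1}I$ for large $T$.
\end{lemma}

\begin{proof}
Taking $x_0=0$ and $u=0$ in \eqref{dpp} shows that $Q_T$ is nonincreasing, so the limit exists. For $u\in L^2_\F(0,T;\R^m)$, put $\bar x=\E x(T;0,u)$ and $J=\|u\|^2+\lan P_T\bar x,\bar x\ran$. By \eqref{growth} and \eqref{S} with $\nu=2n$, we have $|S_T\bar x|^2\le\cC J/T$. Hence \eqref{dpp} and Jensen's inequality give, for $|y|=1$,
\[
\lan(Q_{2T}-Q_T)y,y\ran\ge\inf_{J\ge0}\big(J-\cC\sqrt{J/T}\,\big)\ge-\cC/T.
\]
Sum this inequality over $T,2T,4T,\dots$.
\end{proof}

\begin{theorem}\label{t-general}
Let {\bf (A)} hold, let $x_0\in\R^n$, and let $\xi\in L^2_{\cF_{T_0}}(\Omega;\R^n)$ with $T_0<\infty$. Then $L=\lim_{T\to\infty}N^2(T,x_0,\xi)$ exists, and for large $T$
\begin{equation}\label{expansion}
\big|N^2(T,x_0,\xi)-L-\cE(T,x_0)\big|\le\cC\Big(\sqrt{\cE(T,x_0)/T}+1/T\Big).
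\end{equation}
As $\e\downarrow0$, either $\tau(\e,x_0,\xi)=O(\e^{-1})$, or
\[
\tau(\e,x_0,\xi)\asymp\tau(\e,x_0,0)\asymp\e^{-\beta}\qquad\text{for a rational }\beta\in(1,2^{n-1}].
\]
In all cases, $\tau(\e,x_0,\xi)=O(\e^{-2^{n-1}})$.
\end{theorem}

\begin{proof}
{\bf (1)} By \eqref{shift} we may assume that the system is normalized. For a control $u$ on $(0,T_0)$ with state $x=x(\cdot;x_0,u)$, put
\[
J(u)=\|u\|^2+\E\lan P_Tx(T_0),x(T_0)\ran,\qquad J_0=\min_uJ(u)=\cE(T_0+T,x_0).
\]
By \eqref{dpp},
\[
N^2(T_0+T,x_0,\xi)=\E\lan Q_T\xi,\xi\ran+\min_u\big\{J(u)+2\E\lan S_Tx(T_0),\xi\ran\big\}.
\]
We have $\E|x(T_0)|^2\le\cC(1+J(u))$. So \eqref{S} with $\nu=1$ gives
\[
\big|\E\lan S_Tx(T_0),\xi\ran\big|\le\cC\Big(\sqrt{J(u)/T}+1/T\Big)\le\tfrac12\big(J(u)-J_0\big)+\cC\Big(\sqrt{J_0/T}+1/T\Big).
\]
The minimum above therefore differs from $J_0$ by at most $\cC(\sqrt{J_0/T}+1/T)$. With Lemma \ref{l-Q}, this proves \eqref{expansion} for $L=\E\lan\h Q\xi,\xi\ran$. Since $\cE(T,x_0)\to0$, the number $L$ is the stated limit.

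\medskip
{\bf (2)} If $\tau(\cdot,x_0,\xi)$ is bounded, the first alternative holds. Suppose it is unbounded. By monotonicity it tends to $\infty$ as $\e\downarrow0$. The infimum $N_*$ is then approached only along horizons tending to $\infty$, so $N_*^2=L$. Thus
\[
\tau(\e,x_0,\xi)=\inf\big\{T>0\mid N^2(T,x_0,\xi)-L\le\e\big\},
\]
and for small $\e$ this set contains only large $T$.

If $\cE(T,x_0)=O(1/T)$, then \eqref{expansion} gives $\tau=O(\e^{-1})$. Otherwise, Theorem \ref{t-zero} gives $\cE(T,x_0)\asymp T^{-\alpha}$ for a rational $\alpha\in[2^{1-n},1)$. In that case \eqref{expansion} gives $N^2(T,x_0,\xi)-L\sim\cE(T,x_0)$, and the second alternative holds with $\beta=1/\alpha$.
\end{proof}

\section{Systems with prescribed blow-up of the minimal time}\label{s5}

All our examples have the form
\begin{equation}\label{model}
\mathrm dx=(Ax+B_0v)\rd t+(Cx+z)\rd W,\qquad u=(v,z),
\end{equation}
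where the ODE $\dot w=Aw+B_0v$ is controllable. Such a system satisfies {\bf (A)}, by a special case of the argument in \cite{Peng}. Indeed, martingale representation shows that $\eta(t)=e^{A(t-T)}\E[\xi\,|\,\cF_t]$ solves $\mathrm d\eta=A\eta\rd t+\zeta\rd W$ for some $\zeta\in L^2_\F(0,T;\R^n)$. Let $(w,v)$ be a deterministic trajectory from $x_0-\eta(0)$ to $0$. Then $x=\eta+w$ and $z=\zeta-Cx$ solve \eqref{model}, with $x(0)=x_0$ and $x(T)=\xi$.

For $X\in\Sp$, put $\phi(X)=X(I+X)^{-1}$. The map $\phi$ is order preserving, and
\begin{equation}\label{phi}
(1+\|X\|)^{-1}X\le\phi(X)\le X,\qquad\phi(X)\le I.
\end{equation}
The next lemma says that the noise acts on the mean as a running cost.

\begin{lemma}\label{l-mean}
{\rm(i)} For system \eqref{model} and $x_0,y\in\R^n$,
\begin{equation}\label{mean}
N^2(T,x_0,y)=\inf\int_0^T\Big[|v|^2+\lan\phi(P_{T-t})Cw,Cw\ran\Big]\rd t.
\end{equation}
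The infimum is over deterministic pairs with $\dot w=Aw+B_0v$, $w(0)=x_0$ and $w(T)=y$.

{\rm(ii)} Suppose that $x=(x^1,\dots,x^r)$ and $v=(v^1,\dots,v^r)$, that $A$ and $B_0$ are block diagonal, and that $Cx=(C_1x^2,\dots,C_{r-1}x^r,0)$. Then $P_T=\diag(P_T^1,\dots,P_T^r)$, and \eqref{mean} splits into $r$ independent problems. The integrand of the first is $|v^1|^2$. For $j\ge2$, the integrand of the $j$th is
\[
|v^j|^2+\big\lan\phi(P^{j-1}_{T-t})C_{j-1}w^j,C_{j-1}w^j\big\ran .
\]
\end{lemma}

\begin{proof}
(i) For a control $u$ with state $x$, put $w=\E x$, $(\bar v,\bar z)=\E u$, $\wt x=x-w$ and $\wt u=u-\E u$. Then $\|u\|^2=\|\bar v\|^2+\|\bar z\|^2+\|\wt u\|^2$ and $\dot w=Aw+B_0\bar v$. The process $\wt x$ starts at $0$ and solves \eqref{model} with control $\wt u$ and an additional term $g\rd W$, where $g=Cw+\bar z$ is deterministic.

Apply It\^o's formula as in \eqref{ito}. The cross terms with $g$ vanish because $\wt x$ and $\wt u$ are centred. For $\delta\ge0$, $s\le T$ and $s<T+\delta$, we obtain
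\begin{equation}\label{fluct}
\E\int_0^s|\wt u|^2\rd t+\E\lan P_{T+\delta-s}\wt x(s),\wt x(s)\ran\ge\int_0^s\lan P_{T+\delta-t}\,g,g\ran\rd t,
\end{equation}
with equality when $\wt u=K(P_{T+\delta-t})\wt x$. We also use the identity
\begin{equation}\label{minz}
\min_{b\in\R^n}\big\{|b|^2+\lan X(a+b),a+b\ran\big\}=\lan\phi(X)a,a\ran,
\end{equation}
in which the minimizer is $b=-\phi(X)a$.

If $x(T)=y$, then $\wt x(T)=0$. Take $s=T$ in \eqref{fluct}, let $\delta\downarrow0$ by monotone convergence, and use \eqref{minz}. This proves ``$\ge$'' in \eqref{mean}.

Conversely, let $(w,\bar v)$ be a deterministic trajectory from $x_0$ to $y$, and put $\bar z=-\phi(P_{T-t})Cw$. Then $g$ and $\lan P_{T-t}g,g\ran$ are bounded. Define $\wt x$ on $[0,T)$ by the feedback $\wt u=K(P_{T-t})\wt x$. Its mean solves a homogeneous linear ODE with zero initial value, so $\wt x$ and $\wt u$ are centred. Equality in \eqref{fluct} with $\delta=0$ gives $\|\wt u\|^2\le\int_0^T\lan P_{T-t}g,g\ran\rd t$. Together with \eqref{Plow}, it also gives $\E|\wt x(s)|^2\le\cC(T-s)$. So $(\bar v,\bar z)+\wt u$ steers $x_0$ to $y$, and \eqref{minz} proves ``$\le$''.

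(ii) Suppose that $P_s=\diag(P^1_s,\dots,P^{j-1}_s,P'_s)$ for all $s>0$, which is no condition when $j=1$. The integrand in \eqref{mean} is then a sum of one term for each of the first $j$ blocks and a term involving only the later blocks. The constraints split in the same way. By \eqref{mean} with $y=0$, the $j$th block of $P_s$ splits off as well. Induction on $j$ proves the claim.
\end{proof}

We first show that the bound in Theorem \ref{t-general} is sharp in every dimension.

\begin{theorem}\label{t-chain}
For every $n\ge1$, system \eqref{chain} satisfies {\bf (A)} and $N_*(e_n,0)=0$. Moreover,
\[
N^2(T,e_n,0)\sim T^{-2^{1-n}}\quad(T\to\infty),\qquad \tau(\e,e_n,0)\sim\e^{-2^{n-1}}\quad(\e\downarrow0),
\]
and
\begin{equation}\label{explicit}
\tau(\e,e_n,0)\ge1+\big(\e^{-1}-1\big)^{2^{n-1}}\qquad\text{for }0<\e\le\tfrac12.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{l-mean}, $P_T=\diag(p_1(T),\dots,p_n(T))$, where $p_1(T)=1/T$ and, for $k\ge2$,
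\[
p_k(T)=\inf\Big\{\int_0^T\big[\dot f^2+\phi(p_{k-1}(T-t))f^2\big]\rd t\ \Big|\ f(0)=1,\ f(T)=0\Big\}.
\]
Put $a=\phi(p_{k-1}(T))^{1/2}$. Since $p_{k-1}$ is nonincreasing, the integrand is at least $\dot f^2+a^2f^2\ge-2af\dot f$. Therefore
\begin{equation}\label{root}
p_k(T)\ge\Big(\frac{p_{k-1}(T)}{1+p_{k-1}(T)}\Big)^{1/2}.
\end{equation}

Suppose that $p_{k-1}(T)\sim T^{-2^{2-k}}$, and put $\sigma=T^{2^{1-k}}=o(T)$. By \eqref{root}, $\liminf\sigma p_k(T)\ge1$. For the upper bound take $f(t)=h(t/\sigma)$, where $h$ is smooth with compact support in $[0,\infty)$ and $h(0)=1$. This gives $\limsup\sigma p_k(T)\le\int_0^\infty(\dot h^2+h^2)\rd t$. The infimum of the last integral is $1$, approached by truncations of $e^{-t}$. By induction, $p_n(T)\sim T^{-2^{1-n}}$. This proves $N_*=0$ and both asymptotic formulas.

For \eqref{explicit}, put $r_k=1/p_k(T)$, so that $r_1=T$. If $r_k\ge2$, then \eqref{root} gives
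\[
r_{k-1}-1\ge r_k^2-2\ge(r_k-1)^2,
\]
and in particular $r_{k-1}\ge2$. So $p_n(T)\le\e\le\frac12$ forces $T-1\ge(\e^{-1}-1)^{2^{n-1}}$.
\end{proof}

\begin{theorem}\label{t-rational}
For every rational $\alpha>0$ there are a dimension $n$, a system \eqref{sys} satisfying {\bf (A)} whose matrices have entries in $\{0,1\}$, and a state $x_0$ such that $N^2(T,x_0,0)\asymp T^{-\alpha}$ for $T\ge1$. Thus $(x_0,0)$ has blow-up exponent $1/\alpha$.
\end{theorem}

\begin{proof}
Choose a positive integer $j$ with $2j-1\ge\alpha$. Write $\alpha/(2j-1)=p/k$ with positive integers $p,k$ and $k\ge j$. Then $p\le k$.

An \emph{integrator of length $d$} is the controllable ODE with state $(f,\dot f,\dots,f^{(d-1)})$ and scalar control $f^{(d)}$. In Lemma \ref{l-mean}(ii), take three integrators of lengths $p$, $p+1$ and $k$, with couplings $C_1=e_1e_2^\top$ and $C_2=e_1e_1^\top$. The three integrands are
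\[
|f^{(p)}|^2,\qquad |f^{(p+1)}|^2+q_1(T-t)\dot f^2,\qquad |f^{(k)}|^2+q_2(T-t)f^2,
\]
where $q_i(s)=\lan\phi(P^i_s)e_1,e_1\ran$. By \eqref{phi} and monotonicity, $q_i(s)\asymp\lan P^i_se_1,e_1\ran$ for $s\ge1$, and $q_i(s)\asymp1$ for $s\le1$. Let $T\ge1$. Fix a smooth function $\chi$ that equals $1$ near $0$ and vanishes on $[\frac12,\infty)$.

\medskip
{\bf (1)} In the first block, scaling gives $\lan P^1_Te_1,e_1\ran=cT^{1-2p}$. Hence $q_1(s)\asymp(1+s)^{1-2p}$.

\medskip
{\bf (2)} In the second block, a trajectory from $e_1$ to $0$ has $\int_0^T\dot f^2\rd t\ge1/T$. Its cost is therefore at least $cT^{-2p}$. The choice $f(t)=\chi(t/T)$ costs at most $\cC(T^{-2p-1}+T^{-2p})$. Hence $q_2(s)\asymp(1+s)^{-2p}$.

\medskip
{\bf (3)} In the third block, put $i=k-j$ and start from $e_{i+1}$, so that $f^{(i)}(0)=1$. Let $\sigma=T^{p/k}\le T$ and write $f(t)=\sigma^ih(t/\sigma)$. Since $q_2(T-t)\ge c\sigma^{-2k}$, the cost is at least
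\[
c\,\sigma^{1-2j}\int_0^1\big(|h^{(k)}|^2+h^2\big)\rd t\ge c\,\sigma^{1-2j}|h^{(i)}(0)|^2=c\,\sigma^{1-2j},
\]
by the Sobolev inequality on $(0,1)$. The choice $h(t)=\chi(t)t^i/i!$ is admissible. It costs at most $\cC\sigma^{1-2j}$, because $q_2(T-t)\le\cC\sigma^{-2k}$ for $t\le T/2$.

Since $\sigma^{1-2j}=T^{-\alpha}$, the state $x_0=(0,0,e_{i+1})$ has the required property.
\end{proof}

The last example shows that the exponent need not be rational when the target is not zero.

\begin{theorem}\label{t-real}
Let $\gamma>0$ and $\rho=\sqrt{1+8\gamma^2}$. The system
\[
\left\{
\begin{aligned}
\mathrm dx_1&=v_1\rd t+(x_3+z_1)\rd W,\\
\mathrm dx_2&=x_3\rd t+(\gamma x_4+z_2)\rd W,\\
\mathrm dx_3&=v_2\rd t+z_3\rd W,\\
\mathrm dx_4&=v_3\rd t+z_4\rd W
\end{aligned}
\right.
\]
satisfies {\bf (A)}, and $\tau(\e,0,e_4)\sim c\,\e^{-1/\rho}$ as $\e\downarrow0$, for some $c>0$.
\end{theorem}

\begin{proof}
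Apply Lemma \ref{l-mean}(ii) with the blocks $x_1$, $(x_2,x_3)$ and $x_4$. In the first block, $P^1_s=1/s$ and $\phi(P^1_s)=1/(1+s)$.

\medskip
{\bf (1)} \emph{The second block.} Its state is $(f,\dot f)$ and its integrand is $\ddot f^2+\dot f^2/(1+T-t)$. With $g(s)=-\dot f(T-s)$, we have
\[
\lan P^2_Te_1,e_1\ran=\inf\Big\{\int_0^T\Big[\dot g^2+\frac{g^2}{1+s}\Big]\rd s\ \Big|\ g(0)=g(T)=0,\ \int_0^Tg\rd s=1\Big\}.
\]
The Cauchy--Schwarz inequality gives the lower bound $2/(T^2+2T)$. For an upper bound, use a multiple of $g_0(s)=s\min\{1,(T-s)/\sqrt T\}$. This function satisfies
\[
\int_0^Tg_0\rd s=\frac{T^2}2+O(T^{3/2}),\qquad\int_0^T\frac{g_0^2}{1+s}\rd s\le\frac{T^2}2,\qquad\int_0^T\dot g_0^2\rd s=O(T^{3/2}).
\]
Hence $\lan P^2_Te_1,e_1\ran=2T^{-2}+O(T^{-5/2})$.

With $\chi$ as in the previous proof, the trajectory $f(t)=t\chi(t/\sqrt T)$ gives $\lan P^2_Te_2,e_2\ran=O(T^{-1/2})$. So $\|P^2_T\|=O(T^{-1/2})$. By \eqref{phi},
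\begin{equation}\label{hardy}
q(s):=\gamma^2\lan\phi(P^2_s)e_1,e_1\ran=2\gamma^2s^{-2}+O(s^{-5/2}),\qquad s\to\infty.
\end{equation}
The function $q$ is positive, bounded and continuous on $(0,\infty)$.

\medskip
{\bf (2)} \emph{The third block.} For $x_0=0$ and $y=e_4$, the first two blocks cost nothing. Reversing time in the third, we get
\[
N^2(T,0,e_4)=\inf\Big\{\int_0^T(\dot h^2+qh^2)\rd s\ \Big|\ h(0)=1,\ h(T)=0\Big\}.
\]
By \eqref{hardy}, the substitution $\psi(s)=s^{1/2}\eta(\ln s)$ turns $\ddot\psi=q\psi$ into $\ddot\eta=(\rho^2/4+b)\eta$, where $b(t)=O(e^{-t/2})$. Since $b$ is integrable at infinity, Levinson's theorem \cite[Chapter 3, Theorem 8.1]{CL} gives a solution with $\eta\sim e^{-\rho t/2}$ and $\dot\eta\sim-\frac\rho2e^{-\rho t/2}$.

As $\rho>1$, the corresponding $\psi$ satisfies $\psi>0$ and $\dot\psi<0$ for large $s$. These inequalities persist down to $s=0$, because $\psi$ is convex wherever it is positive. Rescale so that $\psi(0)=1$. Then $\psi(s)\sim cs^{(1-\rho)/2}$.

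Write $h=\psi g$, with $g(0)=1$ and $g(T)=0$. Integration by parts gives
\[
\int_0^T(\dot h^2+qh^2)\rd s=-\dot\psi(0)+\int_0^T\psi^2\dot g^2\rd s.
\]
Minimizing over $g$, we obtain
\[
N^2(T,0,e_4)=-\dot\psi(0)+\Big(\int_0^T\psi^{-2}\rd s\Big)^{-1}.
\]
The last term is positive, decreasing and asymptotic to $cT^{-\rho}$. So $N_*^2=-\dot\psi(0)$, and the formula for $\tau$ follows.
\end{proof}

As $\gamma$ varies, $1/\rho$ runs through all of $(0,1)$. For $\gamma=2$ the coefficients are integers and the exponent is $1/\sqrt{33}$. Combining Theorems \ref{t-zero} and \ref{t-general} with the three constructions gives the following classification.

\begin{corollary}
Consider all systems \eqref{sys} that satisfy {\bf (A)}, and all initial states.
\begin{enumerate}
\item[\rm(i)] In dimension $n$, the largest blow-up exponent over all targets is $2^{n-1}$.
\item[\rm(ii)] Over all dimensions, the set of blow-up exponents for the zero target is $\mathbb Q\cap(0,\infty)$.
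\item[\rm(iii)] Over all dimensions and all targets, it is $(0,1]\cup\big(\mathbb Q\cap(1,\infty)\big)$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{r-ode}\rm
For comparison, we recall why ODEs have no exponent above $1$. By \eqref{mean}, a controllable ODE $\dot w=Aw+B_0v$ has the same minimal norms as \eqref{model} with $C=0$. Put $A_1=A-B_0B_0^\top\h P$. By Lemma \ref{l-growth}, no eigenvalue of $A_1$ has positive real part. The matrix $P_T-\h P$ is the inverse of the Gramian
\[
G_T=\int_0^Te^{-A_1t}B_0B_0^\top e^{-A_1^\top t}\rd t.
\]
Controllability gives $\lan G_Ty,y\ran\ge c\int_0^{T-1}|e^{-A_1^\top t}y|^2\rd t$. For $y$ in a generalized eigenspace of $A_1^\top$, we have $|e^{-A_1^\top t}y|\ge|p(t)|$, where $p$ is a vector polynomial of degree less than $n$ with $p(0)=y$. By scaling, $\int_0^{T-1}|p|^2\rd t\ge c(T-1)|y|^2$. Projecting onto each generalized eigenspace gives $G_T\ge cTI$ for $T\ge2$. Thus $\cE(T,x_0)=O(1/T)$, and $\tau=O(\e^{-1})$ by Theorem \ref{t-general}.
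\end{remark}

\end{document}
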